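# Classification with displaced nearest neighbors: exact rates for every smoothness and general tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification from $n$ observations in $\mathbb R^d$ whose density may vanish or have unbounded support. Gadat, Klein and Marteau treated Lipschitz regression functions under a margin assumption, a minimal mass assumption and a linear tail. Their nearest neighbor rule uses the unknown density, and their bound loses a logarithmic factor. We show that a weakening of their assumptions on the density suffices for every Hölder smoothness $\beta>0$. For a margin exponent $\alpha$ and an arbitrary tail function $\psi$, the minimax excess risk has the exact order
$$\int_0^1\min\big\{t^\alpha,\psi(n^{-1}t^{-2-d/\beta})\big\}\,dt$$
whenever this quantity is of larger order than $n^{-(1+\alpha)/(2+\alpha)}$. This is always the case for linear or heavier tails. The rate is attained by fitting a polynomial on the nearest neighbors of a well-chosen observation close to the input. For doubling tails it is also attained without any tuning parameter.

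## 1. Introduction

In supervised classification, one observes independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ and predicts the label of a new input. The achievable accuracy depends on three features: the smoothness $\beta$ of $\eta(x)=\mathbb E[Y\mid X=x]$, the margin exponent $\alpha$, and the density $\mu$ of $X$. Earlier results fall into three groups.

- *Compact supports.* When $\mu$ is bounded above and below on a regular set, Audibert and Tsybakov [AT07] obtain the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ with local polynomials. Samworth [Sam12] studies weighted nearest neighbors in a related setting. Without the lower bound on $\mu$, [AT07] obtain $n^{-\beta(1+\alpha)/(\beta(2+\alpha)+d)}$ by minimizing the empirical risk over a net of the Hölder ball.

- *General supports and $\beta\le1$.* Gadat, Klein and Marteau [GKM14] introduce a minimal mass assumption, $\mathbb P_X(B(x,r))\ge\kappa\mu(x)r^d$, and a tail assumption, $\mathbb P(\mu(X)<a)\le\psi(a)$. Their main result (Theorems 4.2 and 4.4) concerns $\beta=1$ and $\psi(a)=a$. It gives the minimax rate $n^{-(1+\alpha)/(2+\alpha+d)}$ up to a logarithm, which they state can be removed, for a rule that knows $\mu$ and $\alpha$. Their bounds for general $\psi$ do not match. For power tails, Puchkin and Spokoiny [PS20] and Reeve, Cannings and Samworth [RCS21] give adaptive rules that are optimal up to logarithms. See [Zam26] for recent work on regression, also with $\beta\le1$.

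- *General supports and $\beta>1$, with further hypotheses.* Cannings, Berrett and Samworth [CBS20] assume that $\mu$ and the decision boundary are smooth. Zhao and Lai [ZL21], whose work is the closest to ours, obtain the second-order rates for power tails without knowing $\mu$. Their bounds match except at a critical tail exponent. They require a second tail condition, and they require the $\mu$-average of $\eta$ over $B(x,r)$ to be $\eta(x)+O(r^2)$, which constrains $\mu$ and $\eta$ jointly. For subgroup selection, [RCS23] handle every $\beta$ at points where the average of $\mu$ on each ball is comparable to its supremum. This fails in Gaussian tails.

Higher smoothness was left aside in [GKM14, Remark 2.1]. To our knowledge it has not since been treated under the minimal mass and tail assumptions alone. The difficulty is that these assumptions say how many observations fall near $x$, but not where they fall. They may crowd along one face of the ball $B(x,r)$, and the usual eigenvalue bound for local polynomials is then lost. Our contributions are the following.

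**Upper bound for every smoothness.** Near each point $x$ there is a possibly much smaller ball on which the observations are well spread, and numerous enough to pay for an extrapolation back to $x$. This leads to an explicit rule that depends only on $\beta$. Its excess risk is at most a constant times
$$\nu_n:=\int_0^1\min\{t^\alpha,\psi(a_n(t))\}\,dt,\qquad a_n(t):=\frac1{n\,t^{2+d/\beta}},\tag{1.1}$$
for all $\alpha,\beta,\psi$. For $\psi(a)=a$ this is $n^{-\beta(1+\alpha)/(\beta(2+\alpha)+d)}$. The minimal mass inequality is needed only on a fixed proportion of the local mass, so unbounded densities are allowed.

**Lower bound for every tail.** We prove a matching lower bound, up to an additive term of order $n^{-(1+\alpha)/(2+\alpha)}$, with no regularity condition on $\psi$. It shows in particular that a factor $\log n$ is unavoidable at the critical power tail.

**Adaptation.** For doubling tails, one classifier attains $\nu_n$ for all $\beta>0$ without knowing any parameter. We also show that this is impossible for general tails.

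Section 2 describes the model, the rule and the assumptions. Section 3 gives the minimax rates, and Section 4 deals with unknown smoothness. The proofs are in Appendix A. Appendix B transfers the upper bounds to smooth discriminant analysis.

Throughout, $|\cdot|$ is the supremum norm on $\mathbb R^d$ and $B(x,r)$ is the corresponding closed ball. We put $\ell=\lceil\beta\rceil-1$ and write $\Pi_\ell$ for the polynomials of degree at most $\ell$. A power of two may have a negative exponent. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim,\asymp$ denote comparisons up to such constants. They depend only on the parameters of the class, and they do not depend on $\psi$ in Theorems 3.1 and 3.2.

## 2. Statistical setting and displaced nearest neighbor classifier

### 2.1 The classification problem

Let $\mathbb P_X$ be the law of $X$, with density $\mu$. Put $\Omega=\{\mu>0\}$ and $f=2\eta-1$. The Bayes classifier is $\Phi^*=\mathbf 1_{\{f>0\}}$. The excess risk of a classifier $\Phi$ built from the sample is
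$$\mathcal E(\Phi)=\mathbb P(\Phi(X)\ne Y)-\mathbb P(\Phi^*(X)\ne Y)=\mathbb E\big[|f(X)|\mathbf 1_{\{\Phi(X)\ne\Phi^*(X)\}}\big].$$
The minimax risk over a class $\mathcal F$ of laws of $(X,Y)$ is $\delta_n(\mathcal F)=\inf_\Phi\sup_{\mathcal F}\mathcal E(\Phi)$.

### 2.2 The displaced nearest neighbor rule

For $1\le j,k\le n$, let $r_{j,k}$ be the distance from $X_j$ to its $k$-th nearest observation, counting $X_j$ itself. Put $N_{j,k}=\{i:|X_i-X_j|\le r_{j,k}\}$. Let $v(x)$ be the vector of monomials of degree at most $\ell$. Call $(j,k)$ *admissible* if $\Gamma=\sum_{i\in N_{j,k}}v(X_i)v(X_i)^\top$ is invertible.

For an admissible pair, fit an element of $\Pi_\ell$ to $(X_i,2Y_i-1)_{i\in N_{j,k}}$ by least squares. Its value at $x$ is $\sum_{i\in N_{j,k}}w_i(2Y_i-1)$, where $w_i=v(x)^\top\Gamma^{-1}v(X_i)$. These weights satisfy
$$\sum_{i\in N_{j,k}}w_ip(X_i)=p(x)\quad(p\in\Pi_\ell),\qquad \|w\|_2^2=\max_{p\in\Pi_\ell\setminus\{0\}}\frac{p(x)^2}{\sum_{i\in N_{j,k}}p(X_i)^2}.\tag{2.1}$$
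We give the pair the score
$$U_\beta(x;j,k)=|x-X_j|^\beta+r_{j,k}^\beta\|w\|_1+\|w\|_2,$$
which does not involve the labels. Let $\hat\rho_{n,\beta}(x)$ be the smallest score. Let $\hat f_{n,\beta}(x)$ be the value at $x$ of the corresponding fit, with ties broken lexicographically. If no pair is admissible, set $\hat\rho_{n,\beta}=\infty$ and $\hat f_{n,\beta}=0$. The classifier is
$$\Phi_{n,\beta}(x)=\mathbf 1_{\{\hat f_{n,\beta}(x)>0\}}.$$

It requires at most $n^2$ fits. For $\beta\le1$ it is the majority vote among the $k$ nearest neighbors of $X_j$. The idea of minimizing a computable bound on bias and standard deviation comes from [SY78]; see [AL16] for nearest neighbors. What matters here is that the center of the neighborhood is selected as well as its size.

### 2.3 Baseline assumptions

Fix $\alpha,\beta,L,C_0>0$.

**Assumption A1** (Smoothness). *For each $z\in\Omega$ there is $T_z\in\Pi_\ell$ such that $|f(y)-T_z(y)|\le L|y-z|^\beta$ for all $y\in\Omega$.*

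For $\beta=1$ this is the Lipschitz condition of [GKM14]. By Taylor's formula, it covers the usual Hölder classes.

**Assumption A2** (Margin). *For all $t>0$, $\mathbb P(0<|f(X)|\le t)\le C_0t^\alpha$.*

As in [AT07, GKM14], the set $\{f=0\}$ may have positive mass.

### 2.4 Minimal mass and tail assumptions

Fix $\kappa\in(0,1]$ and put
$$G_r=\{y\in\mathbb R^d:\mathbb P_X(B(y,r))\ge\kappa\mu(y)r^d\}.$$

**Assumption A3** (Strong minimal mass, [GKM14]). *$G_r=\mathbb R^d$ for all $0<r\le1$.*

The range of radii is fixed over the class. A smaller range can be absorbed in $\kappa$. Our upper bounds need only the following consequence of A3, which is in the spirit of Muckenhoupt's $A_\infty$ condition.

**Assumption A3′** (Partial minimal mass). *For all $x\in\mathbb R^d$ and $0<r\le1$,*
$$\mathbb P_X\big(G_r\cap B(x,2r)\big)\ge\kappa\,\mathbb P_X(B(x,r)).$$

**Example 2.1.** Gaussian, Laplace and Cauchy laws satisfy A3 [GKM14, Example 2.1]. However, A3 forces $\mu\le1/\kappa$, so it excludes the Gamma densities $\mu(y)\propto y^{s-1}e^{-y}$ with $0<s<1$.

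These densities satisfy A3′ for a small $\kappa$. They decrease on $(0,\infty)$, so $G_r\supset[r/2,\infty)$ when $\kappa\le1/2$. If $B(x,r)$ meets $(0,r/2)$, then $B(x,2r)$ contains $[r/2,r]$, whose mass is at least a constant times that of $(0,r/2)$. Since A3′ is stable under products, this gives examples in every dimension.

A *tail function* is a nondecreasing map $\psi:(0,\infty)\to[0,1]$ with $\psi(0+)=0$ and $\psi=1$ on $[1,\infty)$. The last condition means that only small values of $\mu$ are constrained.

**Assumption A4** (Tail). *For all $a>0$, $\mathbb P(\mu(X)<a)\le\psi(a)$.*

We write $\mathcal F_{\beta,\alpha,\psi}$ for the laws satisfying A1, A2, A3′ and A4. The subclass in which A3 holds is $\mathcal F^{\rm s}_{\beta,\alpha,\psi}$.

## 3. Minimax rates for a general smoothness

### 3.1 Minimax lower bound

Recall $\nu_n$ from (1.1), and put $\kappa_0=2^{-2-5d-d/\beta}$.

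**Theorem 3.1.** *Let $\kappa\le\kappa_0$. For every tail function $\psi$ and every $n\ge1$,*
$$\delta_n(\mathcal F^{\rm s}_{\beta,\alpha,\psi})\ge c\,\nu_n-C\,n^{-\frac{1+\alpha}{2+\alpha}}.$$

The proof uses Assouad's method, as do [AT07, GKM14, ZL21]. A hypercube at one scale captures only one dyadic piece of the integral (1.1). We therefore place many scales in a single distribution.

### 3.2 An upper bound for the displaced rule

The key step is the following estimate. It says that under A3′ the mass of a ball determines the accuracy at its center, whatever the degree $\ell$.

**Proposition 3.1.** *Assume A3′. If $x\in\mathbb R^d$ and $0<h\le1$ satisfy $nh^{2\beta}\,\mathbb P_X(B(x,h))\ge1$, then*
$$\mathbb P\big(\hat\rho_{n,\beta}(x)>Ch^\beta\big)\le C\exp(-ch^{-2\beta}),$$
*where $c$ and $C$ depend only on $d,\beta,\kappa$.*

**Theorem 3.2.** *For all $\alpha,\beta>0$, every tail function $\psi$ and every $n\ge1$,*
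$$\sup_{\mathcal F_{\beta,\alpha,\psi}}\mathcal E(\Phi_{n,\beta})\le C\nu_n .$$

Together, the two theorems give the exact rate.

**Corollary 3.1.** *Suppose that $\kappa\le\kappa_0$ and*
$$n^{\frac{1+\alpha}{2+\alpha}}\,\nu_n\longrightarrow\infty.\tag{3.1}$$
*Then $\delta_n(\mathcal F^{\rm s}_{\beta,\alpha,\psi})\asymp\delta_n(\mathcal F_{\beta,\alpha,\psi})\asymp\nu_n$ as $n\to\infty$, and $\Phi_{n,\beta}$ attains this rate.*

Since $\psi=1$ on $[1,\infty)$, we always have $\nu_n\gtrsim n^{-(1+\alpha)/(2+d/\beta)}$. If $\psi(a)\gtrsim a^\gamma$ near zero, then $\nu_n\gtrsim n^{-(1+\alpha)/(2+d/\beta+\alpha/\gamma)}$. The sequence in (3.1) therefore grows at least polynomially in both of the following cases:

- $\alpha\beta<d$, and $\psi$ is arbitrary;
- $\psi(a)\gtrsim a^\gamma$ and $\alpha\beta(1-1/\gamma)<d$.

The second case covers all $\alpha$ and $\beta$ when the tail is linear, linear up to logarithms, or heavier.

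If (3.1) fails, we claim only the upper bound. Some restriction is needed. Suppose that $\mu$ is bounded below on $\Omega$, $\beta\le1$ and $\alpha\beta>d$. Then A1–A3 keep the nonzero values of $f$ away from zero, and exponential rates are possible [AT07, Proposition 3.7].

### 3.3 Rates on typical examples

Splitting the integral (1.1) where its two terms cross gives the table below. We write $\gamma_*=\beta/(2\beta+d)$. A Student law in $\mathbb R^d$ with $q$ degrees of freedom has tail exponent $\gamma=q/(q+d)$.

| Order of $\psi(a)$ near $0$ | Typical law | Order of $\nu_n$ |
|---|---|---|
| $a$ | Laplace, $d=1$ | $n^{-\frac{\beta(1+\alpha)}{\beta(2+\alpha)+d}}$ |
| $a\log^{d/2-1}(1/a)$ | Gaussian | $\big(n^{-1}\log^{d/2-1}n\big)^{\frac{\beta(1+\alpha)}{\beta(2+\alpha)+d}}$ |
| $a^\gamma$, $\gamma>\gamma_*$ | Student, Pareto | $n^{-\frac{\beta(1+\alpha)}{2\beta+d+\alpha\beta/\gamma}}$ |
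| $a^\gamma$, $\gamma=\gamma_*$ | Student, Pareto | $n^{-\gamma}\log n$ |
| $a^\gamma$, $\gamma<\gamma_*$ | Student, Pareto | $n^{-\gamma}$ |

Each entry is the minimax rate of its class, subject in the third row to $\alpha\beta(1-1/\gamma)<d$. For $\beta=1$, the first row gives the main theorem of [GKM14] without the logarithm and without knowledge of $\mu$ or $\alpha$. For $\beta=2$, the last three rows agree with the upper bounds that [ZL21] obtain under their hypotheses. Their lower bound at $\gamma_*$ has no logarithm.

## 4. Unknown smoothness

### 4.1 A non-adaptation result

When the margin condition also excludes mass on $\{f=0\}$, one can adapt to $\beta$ by aggregating classifiers on a held-out sample [Lec07]. Under A2, the set $\{f=0\}$ adds noise to the comparison of two classifiers while adding nothing to their risks. Adaptation can then have a cost.

**Theorem 4.1.** *Let $d=\alpha=1$ and $\psi=\mathbf 1_{[1,\infty)}$, so that $\nu_n=\frac12n^{-2\beta/(2\beta+1)}$. For all large $n$ and every classifier $\Phi$, there is $\beta\in[2/3,3/4]$ such that*
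$$\sup_{\mathcal F^{\rm s}_{\beta,1,\psi}}\mathcal E(\Phi)\ge c\Big(\frac{\log\log n}{n}\Big)^{\frac{2\beta}{2\beta+1}},$$
*where $c$ depends only on $L$ and $C_0$.*

### 4.2 A rule without tuning parameter

Call $\psi$ *doubling* if $\psi(2a)\le D\psi(a)$ for some $D$ and all $a>0$. Every tail in the table is doubling. For such tails we avoid the cost by letting each candidate abstain wherever it is confident that $|f|$ is small.

Put $m=\lceil n/2\rceil$ and $\Lambda=\lceil\log_2n\rceil$. An *expert* is a triple $e=(\theta,u,\lambda)$ with
$$\theta\in\{1/\Lambda,2/\Lambda,\dots,\Lambda\},\qquad u,\lambda\in\{2^{-1},\dots,2^{-\Lambda}\}.$$
It predicts with $\Phi_e=\Phi_{m,\theta}$, computed from the first $m$ observations. It is active on
$$A_e=\{x:\hat\rho_{m,\theta}(x)>u/\Lambda\}\cup\{x:|\hat f_{m,\theta}(x)|>u\}.$$
Write $\lambda_e$ for its third coordinate. Start from $W_{e,m+1}=1$, and for $i=m+1,\dots,n$ define, with $0/0=0$,
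$$\pi_i=\frac{\sum_e\lambda_eW_{e,i}\mathbf 1_{A_e}\Phi_e}{\sum_e\lambda_eW_{e,i}\mathbf 1_{A_e}},$$
$$\xi_{e,i}=\mathbf 1_{A_e}(X_i)(1-2Y_i)(\pi_i-\Phi_e)(X_i),\qquad W_{e,i+1}=W_{e,i}(1+\lambda_e\xi_{e,i}).$$
The classifier $\widehat\Phi_n$ equals $1$ where the average of $\pi_{m+1},\dots,\pi_n$ exceeds $1/2$, and $0$ elsewhere.

This aggregation scheme is known. It is the Prod update [CMS07, GSvE14] for sleeping experts [FSSW97], converted to a batch rule as in multi-group learning [TH22, SCGS26, Oko26]. Only the experts and their active sets are specific to our problem.

**Theorem 4.2.** *Let $\alpha,\beta>0$ and let $\psi$ be a tail function. Assume one of the following:*

*(a) $\psi$ is doubling and $n^{(1+\alpha)/(2+\alpha)}\nu_n\gtrsim n^\epsilon$ for some $\epsilon>0$;*

*(b) $\nu_n\gtrsim\sqrt{\log\log n/n}$.*

*Then, for $n\ge3$,*
$$\sup_{\mathcal F_{\beta,\alpha,\psi}}\mathcal E(\widehat\Phi_n)\lesssim\nu_n.$$

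In particular, the single classifier $\widehat\Phi_n$ attains every minimax rate identified in Section 3.3.

## Appendix A. Proofs

Three technical lemmas are collected in Section A.5.

### A.1 Proofs of the lower bounds

#### A.1.1 Proof of Theorem 3.1

**Discretization of the rate.** For $j\ge0$ put $t_j=2^{-j}$ and $a_j=a_n(t_j)$. Let $J$ be the first index with $\psi(a_J)\ge t_J^\alpha$. Either $J=0$ or $a_{J-1}<1$, so $a_j\le2^{2+d/\beta}$ for all $j\le J$. For $0\le j\le J$ define
$$F_j=\min\{\psi(a_j),t_J^\alpha\},\qquad m_j=F_j-F_{j-1}\ge0,\qquad F_{-1}=0.$$
Then $F_J=t_J^\alpha$. For $j<J$ we have $\psi(a_j)\le\psi(a_{J-1})<2^\alpha t_J^\alpha$, and so $\psi(a_j)\le2^\alpha F_j$. Hence
$$\nu_n\le(2t_J)^{1+\alpha}+\sum_{j=1}^{J-1}t_j\psi(a_j)\le2^{1+\alpha}\sum_{j=0}^Jt_jF_j\le2^{2+\alpha}\sum_{j=0}^Jt_jm_j.\tag{A.1}$$

**Selection of the scales.** Let $c_1\in(0,1/3]$ be a constant depending only on $d,\beta,L$, to be fixed below. Put $\epsilon=\min(1/2,C_0c_1^\alpha)$. Let $h_j$ be the power of two in $(t_j^{1/\beta}/2,t_j^{1/\beta}]$, so that $a_jh_j^d\le1/(nt_j^2)$.

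Call $j\le J$ *useful* if $a_jh_j^d\le\epsilon m_j$. Every other index satisfies $m_j\le\min\{t_j^\alpha,1/(\epsilon nt_j^2)\}$. These other indices contribute to the last sum in (A.1) at most
$$\sum_{j\ge0}\min\Big\{t_j^{1+\alpha},\frac1{\epsilon nt_j}\Big\}\le Cn^{-\frac{1+\alpha}{2+\alpha}}.$$

For useful $j$, let $R_j\ge h_j$ be the largest power of two with $a_jR_j^d\le\epsilon m_j$. Then $\epsilon m_j<2^da_jR_j^d$. Among useful indices sharing a value of $R_j$, keep only the largest. Let $\mathcal J$ be the set of indices kept. Since $t_ja_j$ at least doubles when $j$ increases by one, (A.1) yields
$$\sum_{j\in\mathcal J}t_ja_jR_j^d\ge\frac{\epsilon}{2^{d+1}}\sum_{j\text{ useful}}t_jm_j\ge c\nu_n-Cn^{-\frac{1+\alpha}{2+\alpha}}.\tag{A.2}$$

**The density.** The cubes $[R_j,2R_j]^d$, $j\in\mathcal J$, have disjoint interiors. Divide the cube of index $j$ into *cells* of side $h_j$. The *core* of a cell is the concentric cube of side $h_j/2$. Put $\mu=a_j$ on the cores of index $j$. Their mass is $2^{-d}a_jR_j^d\le\epsilon m_j$, so all the cores together have mass at most $\epsilon t_J^\alpha\le1/2$. Spread the remaining mass uniformly on $[-1/2,0]^d$. The density there is at least $1$.

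**Tail assumption.** Let $a\le1$, and let $i\le J$ be the largest index with $a_i<a$. Then
$$\mathbb P(\mu(X)<a)\le F_i\le\psi(a_i)\le\psi(a).$$
If there is no such index, the probability is zero. For $a>1$ there is nothing to check.

**Minimal mass assumption.** Let $r\le1$. If $x\in[-1/2,0]^d$, then $\mathbb P_X(B(x,r))\ge\mu(x)(r/2)^d$.

Now let $x$ lie in a core of index $j$, and suppose first that $r\le R_j$. The union of the cores of index $j$ is a product set. Each of its factors meets the corresponding side of $B(x,r)$ in length at least $r/8$. For $r\le4h_j$, the core of $x$ alone gives this. For $r>4h_j$, that side contains at least $r/h_j-2\ge r/(2h_j)$ full sides of cells.

By monotonicity in $r$, it follows that $\mathbb P_X(B(x,r))\ge a_j(r/32)^d$ for all $r\le4R_j$. If $4R_j<r\le1$, then $B(x,r)$ contains $[-r/2,0]^d$, whose mass is at least $(r/2)^d\ge\kappa_0a_jr^d$. Thus A3 holds with constant $\kappa_0$.

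**The regression functions.** Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ equal to $1$ on $B(0,1/4)$ and to $0$ outside $B(0,3/8)$. Let $z_Q$ and $j(Q)$ be the center and the index of a cell $Q$. For signs $\sigma=(\sigma_Q)$ put
$$f_\sigma(x)=c_1\sum_Q\sigma_Q\,t_{j(Q)}\,\phi\Big(\frac{x-z_Q}{h_{j(Q)}}\Big).$$
The summands have disjoint supports, and $t_j\le2^\beta h_j^\beta$. By scaling, the derivatives of order $\ell$ of $f_\sigma$ are $(\beta-\ell)$-Hölder with constant $C(d,\beta)c_1$. Taylor's formula then gives A1 for $c_1$ small enough.

On $\Omega$, the function $|f_\sigma|$ equals $c_1t_j$ on the cores of index $j$ and vanishes elsewhere. So $\mathbb P(0<|f_\sigma(X)|\le t)$ is zero for $t<c_1t_J$. For $t\ge c_1t_J$ it is at most $\epsilon t_J^\alpha\le C_0t^\alpha$. This proves A2.

**Lower bound on the risk.** Change the sign on one core $E$ of index $j$, and put $\tau=c_1t_j$. The Kullback–Leibler divergence between the two laws of the sample is
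$$n\mathbb P_X(E)\,\tau\log\frac{1+\tau}{1-\tau}\le3na_jh_j^d\tau^2\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. When $\sigma$ is uniformly distributed, any classifier therefore differs from $\Phi^*$ at any given point of $E$ with probability at least $1/4$. Its average excess risk is at least $c_12^{-d-2}\sum_{j\in\mathcal J}t_ja_jR_j^d$, and (A.2) concludes the proof. ∎

#### A.1.2 Proof of Theorem 4.1

We combine sparse priors over many scales, as in lower bounds for adaptive testing [Spo96]. Let $X$ be uniform on $[0,1]$, so that A3 and A4 hold. All terms $o(1)$ below are uniform in the indices, the point $x$ and the classifier.

**The priors.** Put $M=\lfloor\sqrt{\log n}\rfloor$ and $s=\frac12\log M$. Take $\beta_1,\dots,\beta_M$ equally spaced from $2/3$ to $3/4$, and define
$$h_k=\big\lceil(n/s)^{1/(2\beta_k+1)}\big\rceil^{-1},\qquad t_k=h_k^{\beta_k}.$$
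Then $nt_k^2h_k\le s$. For $k<l$ and large $n$, we have $h_k/h_l\le e^{-c\sqrt{\log n}}$.

Divide $[0,1]$ into intervals $I$ of length $h_k$. Put $\varphi_I=c_1t_k\operatorname{dist}(\cdot,I^c)/h_k$, where $c_1=\min(1,L/2)$. The $k$-th prior selects
$$N_k=\lfloor c_1C_0t_k/(2h_k)\rfloor$$
intervals uniformly at random. It takes $f$ to be the sum of their functions $\varphi_I$, with independent uniform signs.

Such an $f$ is $\beta_k$-Hölder with constant $2c_1\le L$. It also satisfies $\mathbb P(0<|f(X)|\le t)\le2N_kh_kt/(c_1t_k)\le C_0t$. Moreover, $N_kh_k\asymp t_k$ and $N_k^2h_k\le Ch_k^{1/3}\le n^{-c}$.

**Reduction to one interval.** Let $P_g$ be the law of the sample when $f=g$. Its density with respect to $P_0$ is $\mathcal L_g=\prod_i(1+(2Y_i-1)g(X_i))$, and
$$E_0[\mathcal L_g\mathcal L_{g'}]=\Big(1+\int gg'\Big)^n.\tag{A.3}$$
If $g$ and $g'$ vanish on $I$, then $\mathcal L_g$ is also the density of $P_{\pm\varphi_I+g}$ with respect to $P_{\pm\varphi_I}$. Identity (A.3) then holds under $P_{\pm\varphi_I}$ as well.

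Let $Q_{I,\pm}$ be the law of the sample under the $k$-th prior, given that $I$ is selected with sign $\pm$. Let $S,S'$ be independent copies of the set of other selected intervals. A union bound gives $\mathbb P(|S\cap S'|\ge q)\le(N_k^2h_k)^q$. Therefore
$$\chi^2(Q_{I,\pm},P_{\pm\varphi_I})\le\mathbb E\,e^{s|S\cap S'|}-1\le\sum_{q\ge1}(e^sN_k^2h_k)^q=o(1).\tag{A.4}$$

**Averaging over the scales.** Fix a point $x$ that is not an endpoint of any interval. Let $\varphi_{k,x}=\varphi_I$, where $I\ni x$ has length $h_k$. Put $Z_k=(\mathcal L_{\varphi_{k,x}}-\mathcal L_{-\varphi_{k,x}})/2$ and
$$e_k(x)=\tfrac12P_{\varphi_{k,x}}(\Phi(x)=0)+\tfrac12P_{-\varphi_{k,x}}(\Phi(x)=1)=\tfrac12-E_0[\Phi(x)Z_k].$$
By (A.3), for $k\le l$,
$$E_0[Z_kZ_l]\le\sinh\Big(n\int\varphi_{k,x}\varphi_{l,x}\Big)\le\sinh\big(s\sqrt{h_k/h_l}\big).$$
Thus $E_0(M^{-1}\sum_kZ_k)^2\le e^s/M+o(1)=o(1)$. By the Cauchy–Schwarz inequality, $M^{-1}\sum_ke_k(x)\ge\frac12-o(1)$. Hence some $k$ satisfies $\int_0^1e_k\ge1/3$.

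By (A.4), the average excess risk under this prior is at least
$$N_kh_k\int_0^1\varphi_{k,x}(x)\,\big(e_k(x)-o(1)\big)\,dx.$$
We have $\varphi_{k,x}(x)\le c_1t_k$ everywhere, and $\varphi_{k,x}(x)\ge c_1t_k/12$ outside a set of measure $1/6$. The risk is therefore at least $ct_k^2\asymp(s/n)^{2\beta_k/(2\beta_k+1)}$. ∎

### A.2 Proof of Proposition 3.1

**Choice of a ball.** We use a point selection argument of a kind familiar in analysis [Tol01, PQS07]. Put $K=12^d4^\beta$ and start from $(z,r)=(x,h)$. As long as
$$\mathbb P_X(B(z,6r))>K\,\mathbb P_X(B(z,r)),$$
divide $B(z,6r)$ into $12^d$ balls of radius $r/2$, and replace $B(z,r)$ by the heaviest of them.

Each step halves the radius, moves the center by at most $6r$, and multiplies the mass by more than $4^\beta$. Thus the procedure stops, and $r^{2\beta}\mathbb P_X(B(z,r))$ never decreases along the way. The final ball $B(z,r)$, whose mass we call $q$, satisfies
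$$r\le h,\qquad|z-x|\le12h,\qquad nq\ge r^{-2\beta},\qquad\mathbb P_X(B(z,6r))\le Kq.\tag{A.5}$$

**Polynomials on this ball.** Put $E=G_r\cap B(z,2r)$. By A3′, $\mathbb P_X(E)\ge\kappa q$. By the definition of $G_r$ and (A.5),
$$\mu(y)\le\frac{\mathbb P_X(B(y,r))}{\kappa r^d}\le\frac{Kq}{\kappa r^d}\qquad(y\in E).\tag{A.6}$$

For $p\in\Pi_\ell$, let $\|p\|$ be the Euclidean norm of its coefficients in the variable $(y-z)/(2r)$. There is $\tau=\tau(d,\beta,\kappa)>0$ such that, for all $p\in\Pi_\ell$,
$$\operatorname{vol}\{y\in B(z,2r):|p(y)|<\tau\|p\|\}\le\frac{\kappa^2r^d}{2K}.\tag{A.7}$$
To see this, rescale to $[-1,1]^d$. If no such $\tau$ existed, compactness of the unit sphere of $\Pi_\ell$ would give a nonzero polynomial vanishing on a set of positive volume, which is impossible.

By (A.6), the set in (A.7) meets $E$ in mass at most $\kappa q/2$. With $c_2=\kappa\tau^2/4$, we obtain
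$$\int_{B(z,2r)}p^2\,d\mathbb P_X\ge2c_2q\|p\|^2.$$

**Passage to the sample.** Consider the Gram matrix of the rescaled monomials over the observations in $B(z,2r)$. Each entry is a sum of $n$ independent variables, bounded by $1$ and with second moment at most $Kq$. The same is true of the number of observations in $B(z,6r)$.

Apply Bernstein's inequality to each entry with deviation $c_2nq/\dim\Pi_\ell$, and to the count with deviation $Knq$. Outside an event of probability at most $Ce^{-cnq}\le Ce^{-ch^{-2\beta}}$,
$$\sum_{X_i\in B(z,2r)}p(X_i)^2\ge c_2nq\|p\|^2\quad(p\in\Pi_\ell),\qquad\#\{i:X_i\in B(z,6r)\}\le2Knq.\tag{A.8}$$

**Extrapolation to $x$.** Assume (A.8). Some $X_j$ lies in $B(z,2r)$. Let $k$ be the number of observations in $B(X_j,4r)$. Since
$$B(z,2r)\subset B(X_j,4r)\subset B(z,6r),$$
the pair $(j,k)$ is admissible and $k\le2Knq$. Also $r_{j,k}\le4r$ and $|x-X_j|\le14h$.

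From $|x-z|\le12h$ and $r\le h$ we get $|p(x)|\le C(h/r)^\ell\|p\|$. Hence (2.1), (A.8) and (A.5) give
$$\|w\|_2\le\frac{C(h/r)^\ell}{\sqrt{nq}}\le C(h/r)^\ell r^\beta,\qquad\|w\|_1\le\sqrt k\,\|w\|_2\le C(h/r)^\ell.$$
Consequently
$$U_\beta(x;j,k)\le Ch^\beta+Ch^\ell r^{\beta-\ell}\le Ch^\beta,$$
because $\ell<\beta$ and $r\le h$. ∎

### A.3 Proof of Theorem 3.2

Let $h_n(x)$ be the smallest $h>0$ with $nh^{2\beta}\mathbb P_X(B(x,h))\ge1$, and put $\rho_n(x)=h_n(x)^\beta$.

**Error at a point.** Let $x\in\Omega$ with $f(x)\ne0$. If $\rho_n(x)\le1$, Lemma A.1(ii) and Proposition 3.1 give
$$\mathbb P\big(\Phi_{n,\beta}(x)\ne\Phi^*(x)\big)\le Ce^{-cf(x)^2/\rho_n(x)^2}+Ce^{-c/\rho_n(x)^2}\le Ce^{-cf(x)^2/\rho_n(x)^2},$$
since $|f(x)|\le1$. If $\rho_n(x)>1$, the final bound is trivial for $C$ large enough. Lemma A.2 now yields
$$\mathcal E(\Phi_{n,\beta})\le C\int_0^1\min\{t^\alpha,\mathbb P(\rho_n(X)>t)\}\,dt.\tag{A.9}$$

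**Control of the tail.** Let $t\le1$ and $r=t^{1/\beta}/4$. If $\rho_n(x)>t$, then
$$\mathbb P_X(B(x,4r))<\frac1{nt^2}=4^da_n(t)r^d.$$
By Lemma A.3, there is a constant $C_1\ge1$ such that
$$\mathbb P(\rho_n(X)>t)\le3^d\kappa^{-1}\psi\big(4^da_n(t)/\kappa\big)=3^d\kappa^{-1}\psi\big(a_n(t/C_1)\big).\tag{A.10}$$
Insert this in (A.9) and substitute $t=C_1t'$. The integral is then at most $3^d\kappa^{-1}C_1^{1+\alpha}\nu_n$. ∎

### A.4 Proof of Theorem 4.2

We may assume that $n$ is large. Note that $\nu_n\to0$ by dominated convergence, and that $1/n=o(\nu_n)$ in both cases.

**A good smoothness index.** Let $\theta$ be the largest point of the grid with $\theta\le\beta$. Then $\theta>\max(\ell,\beta/2)$ and $\beta-\theta\le1/\Lambda$. The rules of indices $\theta$ and $\beta$ therefore use the same fits.

Distinguishing whether $y\ge n^{-1/\theta}$ or not, we see that $y^\theta\le2^{1/\theta}y^\beta+1/n$ for all $y\ge0$. Since $1\le\|w\|_1\le\sqrt n\|w\|_2$, this implies
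$$\hat\rho_{m,\theta}\le(2^{2/\beta}+2)\,\hat\rho_{m,\beta}.$$
So Proposition 3.1, for the sample size $m$, remains true with $\hat\rho_{m,\theta}$ in place of $\hat\rho_{m,\beta}$. Lemma A.1 also covers the index $\theta$. The proof of Theorem 3.2 thus gives
$$\mathcal E(\Phi_{m,\theta})\le C\nu_m\le C\nu_n,\tag{A.11}$$
where the last step is a rescaling of $t$ in (1.1).

Put $H(t)=\mathbb P(\hat\rho_{m,\theta}(X)>t)$. Let $u$ be the power of two with $u/4\le\nu_n^{1/(1+\alpha)}<u/2$. Consider an expert $e=(\theta,u,\lambda)$ with $\lambda\le u$, and write $A=A_e$.

**Comparison with this expert.** The definition of $\pi_i$ gives $\sum_{e'}\lambda_{e'}W_{e',i}\xi_{e',i}=0$. Hence the weights, which are positive, always sum to $\Lambda^4$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the bound $W_{e,n+1}\le\Lambda^4$ gives
$$\sum_{i>m}\xi_{e,i}\le\frac{4\log\Lambda}\lambda+\lambda\sum_{i>m}\xi_{e,i}^2.\tag{A.12}$$
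Define
$$\Delta=\frac1{n-m}\sum_{i>m}\mathbb E\big[(\mathbf 1_A\,|f|\,|\pi_i-\Phi^*|)(X)\big].$$
Given the first $i-1$ observations, the mean of $\xi_{e,i}$ is
$$\int_A|f|\,\big(|\pi_i-\Phi^*|-|\Phi_e-\Phi^*|\big)\,d\mathbb P_X.$$
Moreover, $\xi_{e,i}^2$ is at most the value at $X_i$ of
$$\mathbf 1_{A\cap\{|f|\le2u\}}+\mathbf 1_A\frac{|f|}{2u}\big(|\pi_i-\Phi^*|+|\Phi_e-\Phi^*|\big).$$
Take expectations in (A.12), use $\lambda\le u$ and rearrange. This gives
$$\Delta\le3\,\mathcal E(\Phi_e)+\frac{8\log\Lambda}{(n-m)\lambda}+2\lambda\,\mathbb P\big(X\in A,\ |f(X)|\le2u\big).\tag{A.13}$$

**The active set.** By Lemma A.1(i), the event
$$\{\hat\rho_{m,\theta}(X)\le u/\Lambda,\ |\hat f_{m,\theta}(X)-f(X)|>u\}$$
has probability at most $2e^{-(\Lambda-L)^2/2}\le1/n$. Outside this event, two implications hold:

- if $X\in A$ and $f(X)=0$, then $\hat\rho_{m,\theta}(X)>u/\Lambda$;
- if $X\notin A$, then $|f(X)|\le2u$.

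With A2, they give
$$\mathbb P\big(X\in A,\ |f(X)|\le2u\big)\le C_0(2u)^\alpha+H(u/\Lambda)+1/n,$$
$$\mathbb E\big[|f(X)|\mathbf 1_{\{X\notin A\}}\big]\le C_0(2u)^{1+\alpha}+1/n.$$
Wherever $\widehat\Phi_n\ne\Phi^*$, the average of the $|\pi_i-\Phi^*|$ is at least $1/2$. So the set $A$ contributes at most $2\Delta$ to $\mathcal E(\widehat\Phi_n)$. Combining these bounds with (A.11) and (A.13),
$$\mathcal E(\widehat\Phi_n)\lesssim\nu_n+\frac{\log\Lambda}{n\lambda}+\lambda H(u/\Lambda).\tag{A.14}$$

**Case (b).** Take for $\lambda$ the power of two in $(\nu_n/2,\nu_n]$, and use $H\le1$. The right-hand side of (A.14) is then $O(\nu_n)$.

**Case (a).** For $t\le1$ we have
$$\mathbb P(\hat\rho_{m,\theta}(x)>Ct)\le Ce^{-ct^2/\rho_m(x)^2}.$$
This follows from Proposition 3.1 if $\rho_m(x)\le t$, and it is trivial otherwise. Integrate in $x$, then use (A.15) below, (A.10) and the doubling property:
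$$H(Ct)\le C\sum_{j\ge0}b_j\,\mathbb P\big(\rho_m(X)>2^{-j}t\big)\le C\psi(a_n(t)).$$

Restricting (1.1) to $[u/2,u]$ gives
$$\frac u2\min\{(u/2)^\alpha,\psi(a_n(u))\}\le\nu_n<(u/2)^{1+\alpha},$$
so that $\psi(a_n(u))\le u^\alpha$. By doubling again, $H(u/\Lambda)\le C\Lambda^\zeta u^\alpha$ for some constant $\zeta>0$.

Take for $\lambda$ the power of two in $(u\Lambda^{-\zeta}/2,u\Lambda^{-\zeta}]$. Hypothesis (a) gives $nu^{2+\alpha}\gtrsim n^\epsilon$. Hence $\lambda$ belongs to the grid, and the last two terms of (A.14) are $O(u^{1+\alpha})=O(\nu_n)$. ∎

### A.5 Technical results

**Lemma A.1.** *Assume A1. Let $\ell<\theta\le\beta$ and $x\in\Omega$, and write $\hat\rho=\hat\rho_{n,\theta}(x)$. Conditionally on $X_1,\dots,X_n$, the following hold almost surely.*

*(i) If $\hat\rho\le1$, then $\mathbb P\big(|\hat f_{n,\theta}(x)-f(x)|\ge(L+y)\hat\rho\big)\le2e^{-y^2/2}$ for all $y\ge0$.*

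*(ii) If $f(x)\ne0$, then $\mathbb P\big(\Phi_{n,\theta}(x)\ne\Phi^*(x)\big)\le2e^{L^2/2}e^{-f(x)^2/(4\hat\rho^2)}$.*

*Proof.* Let $(j,k)$ be the selected pair. The weights sum to one, so $\|w\|_1\ge1$. Thus $\hat\rho\le1$ forces $|x-X_j|\le1$ and $r_{j,k}\le1$. Applying (2.1) to the polynomial $T_{X_j}$ of A1, we get
$$\Big|\sum_iw_if(X_i)-f(x)\Big|\le L\big(|x-X_j|^\beta+r_{j,k}^\beta\|w\|_1\big)\le L\hat\rho.$$
The weights do not depend on the labels, and $\|w\|_2\le\hat\rho$. Hoeffding's inequality therefore proves (i).

Statement (ii) is trivial when $\hat\rho>1$. Otherwise, an error at $x$ implies $|\hat f_{n,\theta}(x)-f(x)|\ge|f(x)|$. We conclude with (i) and the inequality $(y-L)_+^2\ge y^2/2-L^2$ for $y\ge0$. ∎

**Lemma A.2.** *Assume A2. For every $c>0$ there is $C$ such that, for every measurable function $\rho>0$,*
$$\mathbb E\big[|f(X)|e^{-cf(X)^2/\rho(X)^2}\big]\le C\int_0^1\min\{t^\alpha,\mathbb P(\rho(X)>t)\}\,dt.$$

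*Proof.* Call the integral on the right $I$. Put $b_0=1$ and $b_j=e^{-c4^{j-1}}$ for $j\ge1$. Then
$$e^{-cy^2}\le\sum_{j\ge0}b_j\mathbf 1_{\{y<2^j\}}\qquad(y\ge0).\tag{A.15}$$
Since $|f|=2\int_0^1\mathbf 1_{\{t\le|f|\le2t\}}\,dt$, we have
$$\mathbb E\big[|f(X)|\mathbf 1_{\{|f(X)|<2^j\rho(X)\}}\big]\le2\int_0^1\min\big\{C_0(2t)^\alpha,\mathbb P(\rho(X)>2^{-j}t)\big\}\,dt\le C2^{j(1+\alpha)}I.$$
The lemma follows because $\sum_jb_j2^{j(1+\alpha)}<\infty$. ∎

**Lemma A.3.** *Assume A3′ and A4. For $0<r\le1$ and $a>0$,*
$$\mathbb P_X\{x:\mathbb P_X(B(x,4r))<ar^d\}\le3^d\kappa^{-1}\psi(a/\kappa).$$

*Proof.* Tile $\mathbb R^d$ with the balls $B(z,r)$, $z\in2r\mathbb Z^d$. Suppose that $B(z,r)$ contains a point $x$ of the set on the left. Every $y\in G_r\cap B(z,2r)$ satisfies $B(y,r)\subset B(x,4r)$, and hence $\mu(y)<a/\kappa$. By A3′,
$$\kappa\,\mathbb P_X(B(z,r))\le\mathbb P_X\big(B(z,2r)\cap\{\mu<a/\kappa\}\big).$$
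Sum over these $z$. Each point lies in at most $3^d$ of the balls $B(z,2r)$, so A4 gives the result. ∎

## Appendix B. The smooth discriminant analysis model

In this model one observes two independent samples of size $n$, with densities $g_0$ and $g_1$. The risk gives equal weight to the two classes. It coincides with the classification risk for $\mu=(g_0+g_1)/2$ and $\eta=g_1/(g_0+g_1)$.

Draw $n$ independent fair labels $Y_1,\dots,Y_n$. Let $X_i$ be the first observation not yet used in the sample with density $g_{Y_i}$. Neither sample can run out, and the pairs $(X_i,Y_i)$ are independent with the law defined by $(\mu,\eta)$. Theorems 3.2 and 4.2 therefore apply without change to the resulting randomized classifiers.

For $\beta=1$ and $\psi(a)=a$, this gives the bound $n^{-(1+\alpha)/(2+\alpha+d)}$. In the same setting, [GKM14, Theorem B.2] obtain $(\log n/n)^{(1+\alpha)/(3+\alpha+d)}$ for the standard nearest neighbor rule.
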